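# Limits of Jordan-Product Penalties and a Smooth Majorant for the Second-Order Cone Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** J.-S. Chen added the penalty $\frac12\|(x\circ y)_+\|^2$ to the Fischer–Burmeister merit function for the second-order cone complementarity problem (SOCCP), obtained an error bound and bounded level sets, and proposed to base a descent method on the sum. We study how far this idea can be taken on a second-order cone of dimension at least three. Call a continuous function admissible if, for every smooth, Lipschitz, strongly monotone SOCCP, all local minimizers of the induced objective are solutions. We prove that the sum of the Fischer–Burmeister merit function and a continuous nonnegative function of $x\circ y$ vanishing at the origin is admissible exactly when the penalty is a nondecreasing function of $\langle x,y\rangle$. We also show that every admissible majorant of Chen's penalty is at least $\frac{(\sqrt2-1)^4}{16}\|x\|^2\|y\|^2$ on a family of pairs where the penalty vanishes, and that this constant is best possible. Finally, we give an explicit, continuously differentiable majorant of Chen's merit function whose stationary points solve every smooth monotone SOCCP. Its largest ratio to Chen's function on a ball centered at the origin is optimal among admissible majorants, up to an absolute constant.

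**Key words:** second-order cone, complementarity, merit function, Jordan product, local minimizer, lower bound

## 1. Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta\in\mathbb R^n$ with
$$F(\zeta)\in\mathcal K,\qquad \zeta\in\mathcal K,\qquad \langle F(\zeta),\zeta\rangle=0, \tag{1}$$
where $\mathcal K=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\}$ and $n\ge2$. A pair $(x,y)$ is *complementary* if $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. A *merit function* is a continuous $\psi:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ that vanishes exactly on the complementary pairs. It turns (1) into the problem of minimizing $\psi(F(\zeta),\zeta)$.

Let $x\circ y=(\langle x,y\rangle,\ y_1x_2+x_1y_2)$ be the Jordan product. The Fischer–Burmeister (FB) merit function is
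$$\psi_{\rm FB}=\tfrac12\|\phi_{\rm FB}\|^2,\qquad \phi_{\rm FB}(x,y)=(x^2+y^2)^{1/2}-x-y .$$
Chen and Tseng [4] proved that it is smooth and that its stationary points solve monotone problems. Following Yamashita and Fukushima [12], they also added a penalty depending on $\langle x,y\rangle$. Chen [2] replaced the inner product by the Jordan product:
$$\psi_{\rm new}=\psi_{\rm FB}+\alpha\psi_0,\qquad \psi_0(x,y)=\tfrac12\|(x\circ y)_+\|^2,\qquad \alpha>0. \tag{2}$$
Here $(\cdot)_+$ is the projection onto $\mathcal K$. This extends a function of Yamada, Yamashita and Fukushima [11] for the nonnegative orthant. It gives a global error bound for strongly monotone $F$, and bounded level sets for monotone, strictly feasible problems. The construction of a descent method was left in [2] as a future topic. Error bounds and level sets for related penalized functions were studied in [3, 5, 7, 9].

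A descent method cannot be expected to leave a local minimizer. We therefore impose the following weak requirement. Let $\mathcal F$ be the class of $C^\infty$, globally Lipschitz, strongly monotone mappings of $\mathbb R^n$ into itself.

**Definition 1.1** A continuous function $\psi:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ is *admissible* if, for every $F\in\mathcal F$, every local minimizer of $\zeta\mapsto\psi(F(\zeta),\zeta)$ solves (1).

We ask which modifications of (2) are admissible, and prove three results.

1. Let $n\ge3$, and let $\Theta\ge0$ be continuous with $\Theta(0)=0$. Then $\psi_{\rm FB}+\Theta(x\circ y)$ is admissible if and only if $\Theta(x\circ y)$ is a nondecreasing function of $\langle x,y\rangle$ (Prop. 3.1). Thus no change of weight, exponent or norm in $\psi_0$ makes (2) admissible. Only penalties of the Yamashita–Fukushima type survive.

2. The Jordan product can nevertheless be controlled. Put
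$$q(x,y)=\tfrac12\Big(\langle x,y\rangle+\sqrt{\psi_{\rm FB}(x,y)\,\psi_{\rm FB}(-x,-y)}\Big),\qquad \Psi_\alpha=\psi_{\rm FB}+\alpha q^2 . \tag{3}$$
Then $\Psi_\alpha$ is a $C^1$ merit function, $\Psi_\alpha\ge\psi_{\rm new}$, and its stationary points solve (1) whenever $F$ is monotone (Props. 4.1 and 4.2). It has the error bound and level set properties of [2] and supports a convergent descent method.

3. For $n\ge3$, such control has a price. At pairs for which $x$ and $-y$ are nonzero and complementary, $\psi_0$ vanishes, yet every admissible $\psi\ge\psi_0$ is at least $\frac{(\sqrt2-1)^4}{16}\|x\|^2\|y\|^2$. The constant is sharp (Prop. 5.1). It follows that the largest ratio $\Psi_\alpha/\psi_{\rm new}$ on a ball centered at the origin has the least order possible for an admissible majorant (Prop. 5.2).

The "if" part of the first result is essentially known for smooth penalties [4, 12]. To our knowledge, its converse, the function (3) and the lower bound are new.

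## 2. Preliminaries

We use standard facts about the Jordan product; see [6]. Its identity is $e=(1,0)$. The operator $L_x:y\mapsto x\circ y$ is symmetric, and it is positive definite for $x\in\operatorname{int}\mathcal K$. Each $x$ has a spectral factorization $x=\lambda_1u^{(1)}+\lambda_2u^{(2)}$, where
$$\lambda_i=x_1+(-1)^i\|x_2\|,\qquad u^{(i)}=\tfrac12\big(1,(-1)^i\nu\big),$$
and $\nu$ is a unit vector with $x_2=\|x_2\|\nu$. Squares, square roots and $(\cdot)_+$ act on the spectral values, and $\|x\|^2=\frac12(\lambda_1^2+\lambda_2^2)$. Since $\mathcal K$ is self-dual,
$$\|g_+\|=\operatorname{dist}(g,-\mathcal K)\ge\langle g,w\rangle\qquad\text{for every unit vector } w\in\mathcal K. \tag{4}$$
For every unit vector $\nu\in\mathbb R^{n-1}$, expansion gives
$$\langle x^2,(1,\nu)\rangle=(x_1+\nu^Tx_2)^2+\|x_2\|^2-(\nu^Tx_2)^2. \tag{5}$$

Throughout, we write
$$z=(x^2+y^2)^{1/2},\qquad R=\|z\|=(\|x\|^2+\|y\|^2)^{1/2},\qquad \Omega=\{(x,y):z\in\operatorname{int}\mathcal K\}.$$
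The set $\Omega$ is open and dense, and $z$ is smooth on it. The transposed Jacobian of $F$ is denoted by $\nabla F$.

**Lemma 2.1** (a) $\psi_{\rm FB}$ is a $C^1$ merit function. On $\Omega$,
$$\nabla_x\psi_{\rm FB}=(L_xL_z^{-1}-I)\phi_{\rm FB},\qquad \nabla_y\psi_{\rm FB}=(L_yL_z^{-1}-I)\phi_{\rm FB}.$$
(b) $\langle\nabla_x\psi_{\rm FB},\nabla_y\psi_{\rm FB}\rangle>0$ at every noncomplementary pair.

(c) $\phi_{\rm FB}$ is globally Lipschitz.

**Proof.** See [4] for (a) and (b), and [10] for (c). Part (b) is also the case $\alpha=0$ of Prop. 4.1(c), whose proof does not use it. □

Since $\psi_{\rm FB}$ is positively homogeneous of degree two, Euler's identity gives, for every real $\beta$,
$$\langle\nabla_x\psi_{\rm FB}+\beta y,\ \nabla_y\psi_{\rm FB}+\beta x\rangle=\langle\nabla_x\psi_{\rm FB},\nabla_y\psi_{\rm FB}\rangle+2\beta\psi_{\rm FB}+\beta^2\langle x,y\rangle. \tag{6}$$

The next lemma is a form of an inequality of Fukushima, Luo and Tseng [6]. We include a proof.

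**Lemma 2.2** If $(x,y)\in\Omega$, then $\|x\circ h\|^2+\|y\circ h\|^2\le\|z\circ h\|^2$ for all $h\in\mathbb R^n$.

**Proof.** Write $z_2=\|z_2\|\nu$ with $\|\nu\|=1$. By (5),
$$(z_1\pm\|z_2\|)^2\ge(x_1\pm\nu^Tx_2)^2+(y_1\pm\nu^Ty_2)^2 .$$
Taking square roots, adding, and using the triangle inequality in $\mathbb R^2$, we get $z_1^2\ge x_1^2+y_1^2$. Let $P$ be the orthogonal projection onto $h_2^\perp$. Since $z_1z_2=x_1x_2+y_1y_2$, the Cauchy–Schwarz inequality gives $\|Pz_2\|^2\le\|Px_2\|^2+\|Py_2\|^2$. Now apply the identity
$$\|x\circ h\|^2=\langle x^2,h^2\rangle-\|h_2\|^2\|Px_2\|^2$$
to $x$, $y$ and $z$. □

All our negative results come from the following comparison principle. Its test mappings are built with Minty's parametrization of monotone graphs [8].

**Lemma 2.3** Let $\psi$ be admissible, $A$ a symmetric positive definite matrix, $w$ a unit vector, and $\tau,\rho>0$. Given $\bar x,\bar y\in\mathbb R^n$, put
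$$X(p)=\bar x+A(p-\|p\|w),\qquad Y(p)=\bar y+\tau A^{-1}(p+\|p\|w).$$
If no pair $(X(p),Y(p))$ with $\|p\|\le\rho$ is complementary, then
$$\psi(\bar x,\bar y)\ge\min_{\|p\|=\rho}\psi(X(p),Y(p)).$$

**Proof.** Suppose that the inequality fails. For $0<\delta<1$, define $X_\delta,Y_\delta$ by replacing $\|p\|$ with $\chi(p)=(1-\delta)\sqrt{\|p\|^2+\delta^2}$. These mappings converge to $X,Y$ uniformly on the ball $\|p\|\le\rho$ as $\delta\to0$. Hence, for small $\delta$, they produce no complementary pair on the ball, and $\psi(X_\delta,Y_\delta)$ is smaller at $p=0$ than anywhere on the boundary. So this function has a local minimizer $p^*$ inside the ball.

The function $\chi$ is $C^\infty$ with Lipschitz constant $1-\delta$. By the contraction principle and the inverse function theorem, $Y_\delta$ is a bi-Lipschitz $C^\infty$ diffeomorphism of $\mathbb R^n$. Define $F$ by $F(Y_\delta(p))=X_\delta(p)$. The increments between any two parameter values satisfy
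$$\langle\Delta X_\delta,\Delta Y_\delta\rangle=\tau\big(\|\Delta p\|^2-(\Delta\chi)^2\big)\ge\tau\delta\|\Delta p\|^2 .$$
Thus $F\in\mathcal F$. The point $Y_\delta(p^*)$ is a local minimizer of $\psi(F(\zeta),\zeta)$ that does not solve (1), a contradiction. □

## 3. Penalties built from the Jordan product

In this section we classify the admissible penalties of the form $\Theta(x\circ y)$. The main step takes any two vectors with the same first component and constructs a monotone graph on which $x\circ y$ is close to one of them at the center of a ball and close to the other on the entire boundary.

**Proposition 3.1** Let $n\ge3$, and let $\Theta:\mathbb R^n\to\mathbb R_+$ be continuous with $\Theta(0)=0$. Then
$$\psi(x,y)=\psi_{\rm FB}(x,y)+\Theta(x\circ y)$$
is admissible if and only if there is a nondecreasing $\theta:\mathbb R\to\mathbb R_+$ with $\Theta(g)=\theta(g_1)$ for all $g$. In particular, $\psi_{\rm new}$ is not admissible for any $\alpha>0$.

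**Proof.** *Step 1: if $\psi$ is admissible, then $\Theta(g)$ depends only on $g_1$.* Let $g\ne\hat g$ have the same first component. Put $\rho=\|\hat g-g\|$ and $w=(\hat g-g)/\rho=(0,w_2)$. Since $n\ge3$, there is a unit vector $\nu\perp w_2$ in $\mathbb R^{n-1}$. Let
$$c=\tfrac12(1,\nu),\qquad c'=\tfrac12(1,-\nu),\qquad W=\{(0,v):v\perp\nu\},$$
so that $w\in W$. Every $p$ has an orthogonal decomposition $p=\ell(p)c+\ell'(p)c'+p_W$, where $\ell(p)=p_1+\nu^Tp_2$, $\ell'(p)=p_1-\nu^Tp_2$ and $p_W\in W$. Moreover,
$$c\circ p=\ell(p)c+\tfrac12p_W,\qquad c'\circ p=\ell'(p)c'+\tfrac12p_W. \tag{7}$$

Fix $\eta>0$. Define $A$ by $Ac=\eta^{-1}c$, $Ac'=\eta c'$ and $A=I$ on $W$. For large $t$, use Lemma 2.3 with
$$\tau=1/t,\qquad \bar x=tc-\ell'(g)c',\qquad \bar y=-c'+t^{-1}\big(\ell(g)c+2g_W\big).$$
Then $X=tc+\tilde X$ and $Y=-c'+t^{-1}\tilde Y$, where
$$\tilde X=-\ell'(g)c'+Ap-\|p\|w,\qquad \tilde Y=\ell(g)c+2g_W+A^{-1}p+\|p\|w$$
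do not depend on $t$. The estimates below, as $t\to\infty$, are uniform for $\|p\|\le\rho$. Since $Y_1\to-\frac12$, none of these pairs is complementary for large $t$. By (7),
$$\begin{aligned}X\circ Y&=c\circ\tilde Y-c'\circ\tilde X+O(1/t)\\ &=g+\|p\|w+\eta\big(\ell(p)c-\ell'(p)c'\big)+O(1/t).\end{aligned} \tag{8}$$

Next, $\|X_2\|=t/2+\nu^T\tilde X_2+O(1/t)$. Hence the spectral factorization of $X$ has
$$\lambda_2>0,\qquad \lambda_1=\eta\ell'(p)-\ell'(g)+O(1/t),\qquad u^{(1)}=c'+O(1/t).$$
In particular, $Y=-u^{(1)}+O(1/t)$. Also
$$\phi_{\rm FB}(X,-u^{(1)})=\Big(\sqrt{\lambda_1^2+1}-\lambda_1+1\Big)u^{(1)}.$$
With $H(\lambda)=\frac14(\sqrt{\lambda^2+1}-\lambda+1)^2$, Lemma 2.1(c) therefore gives
$$\psi_{\rm FB}(X,Y)\to H\big(\eta\ell'(p)-\ell'(g)\big). \tag{9}$$

Insert (8) and (9) into Lemma 2.3. Letting first $t\to\infty$ and then $\eta\to0$, we obtain
$$H(-\ell'(g))+\Theta(g)\ge H(-\ell'(g))+\Theta(g+\rho w).$$
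Thus $\Theta(g)\ge\Theta(\hat g)$. Exchanging $g$ and $\hat g$ gives equality. So $\Theta(g)=\theta(g_1)$ with $\theta$ continuous and nonnegative.

*Step 2: $\theta$ is nondecreasing.* Suppose that $r_1<r_2$ and $\theta(r_1)>\theta(r_2)$. For small $\beta>0$, the function $\theta(r)+\beta r$ attains its minimum over $[r_1,\infty)$ at some $\bar r>r_1$. Choose $y_2$ with $\|y_2\|^2>\beta|\bar r|$, and put $\bar x=te$ and $\bar y=(\bar r/t,y_2)$. Then $\langle\bar x,\bar y\rangle=\bar r$. Let $u,v$ be the partial gradients of $\psi_{\rm FB}(x,y)-\beta\langle x,y\rangle$ at $(\bar x,\bar y)$.

As $t\to\infty$, we have $z=te+O(1/t)$ and $\phi_{\rm FB}\to-(0,y_2)$. By Lemma 2.1(a), $\nabla_x\psi_{\rm FB}\to0$ and $\nabla_y\psi_{\rm FB}\to(0,y_2)$. Hence (6) gives
$$\langle u,v\rangle\to-\beta\|y_2\|^2+\beta^2\bar r<0.$$
Fix $t$ so large that $\langle u,v\rangle<0$ and $\bar y\notin\mathcal K$. Take $A=I$, $\tau=1$ and $w=(v-u)/\|v-u\|$ in Lemma 2.3. Since $\bar r$ is a local minimizer of $\theta(r)+\beta r$,
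$$\begin{aligned}\psi(X(p),Y(p))-\psi(\bar x,\bar y)&\ge\langle u,p-\|p\|w\rangle+\langle v,p+\|p\|w\rangle-o(\|p\|)\\ &\ge\big(\|v-u\|-\|v+u\|\big)\|p\|-o(\|p\|).\end{aligned}$$
The coefficient of $\|p\|$ is positive. This contradicts Lemma 2.3 for small $\rho$.

*Step 3: sufficiency.* Let $\theta$ be nondecreasing. Then $\theta=0$ on $(-\infty,0]$. Let $F\in\mathcal F$, and suppose that $\zeta$ does not solve (1). Put $(x,y)=(F(\zeta),\zeta)$ and $M=\nabla F(\zeta)$, and let $u,v$ now be the partial gradients of $\psi_{\rm FB}$ at $(x,y)$. The gradients of $\psi_{\rm FB}(F(\cdot),\cdot)$ and $\langle F(\cdot),\cdot\rangle$ at $\zeta$ are $N=Mu+v$ and $N'=My+x$. By Lemma 2.1(b), $\langle u,N\rangle>0$, so $N\ne0$.

If $\langle x,y\rangle<0$, the penalty vanishes near $\zeta$, so $\zeta$ is not a local minimizer. If $\langle x,y\rangle\ge0$, then (6) gives
$$\langle u+\beta y,N+\beta N'\rangle\ge\langle u+\beta y,v+\beta x\rangle>0\qquad\text{for all }\beta\ge0.$$
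Also $N'\ne0$, since otherwise $0=\langle y,N'\rangle\ge\langle y,My\rangle$ would force $y=0$ and then $x=0$. So the segment $[N,N']$ does not contain the origin, and some direction has negative inner product with both $N$ and $N'$. For small steps in this direction the FB term decreases strictly and the penalty does not increase. Again $\zeta$ is not a local minimizer. □

## 4. A smooth majorant and its properties

We now study the functions $q$ and $\Psi_\alpha$ of (3). Put
$$a=x+y-z=-\phi_{\rm FB}(x,y),\qquad b=x+y+z=\phi_{\rm FB}(-x,-y).$$
Then
$$a\circ b=2\,x\circ y,\qquad \psi_{\rm FB}=\tfrac12\|a\|^2,\qquad q=\tfrac14\big(\|a\|\|b\|+\langle a,b\rangle\big)\ge0. \tag{10}$$
For scalars the same formula gives $q=(xy)_+$. So $\Psi_\alpha$, like $\psi_{\rm new}$, extends the scalar function of [11].

The key fact is that the substitution $(x,y)\mapsto(a,b)$ preserves nonnegativity of the inner product of the partial gradients. The completion of squares in the proof follows the treatment of $(L_z-L_x)(L_z-L_y)$ in [6].

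**Lemma 4.1** Let $(x,y)\in\Omega$, and let $G$ be a real function that is differentiable at $(a,b)$, with partial gradients $G_a,G_b$. The partial gradients $u,v$ of $G(a(x,y),b(x,y))$ with respect to $x,y$ satisfy
$$\langle u,v\rangle\ge2\langle G_a,G_b\rangle+\frac{\big(\langle G_a,a\rangle-\langle G_b,b\rangle\big)^2}{2R^2}$$
and $\max\{\|u\|,\|v\|\}\le2(\|G_a\|+\|G_b\|)$.

**Proof.** Put $s=x+y$, $\sigma=G_a+G_b$ and $h=L_z^{-1}(G_b-G_a)$. Differentiating $z^2=x^2+y^2$ gives $z\circ dz=x\circ dx+y\circ dy$. Therefore
$$u=\sigma+x\circ h,\qquad v=\sigma+y\circ h .$$
The norm bounds follow from Lemma 2.2. The same lemma gives
$$\begin{aligned}2\langle u,v\rangle&=\|\sigma+s\circ h\|^2+\|\sigma\|^2-\|x\circ h\|^2-\|y\circ h\|^2\\ &\ge\|\sigma+s\circ h\|^2+\|G_a+G_b\|^2-\|G_b-G_a\|^2\\ &=\|\sigma+s\circ h\|^2+4\langle G_a,G_b\rangle.\end{aligned}$$
Finally,
$$\langle\sigma+s\circ h,z\rangle=\langle\sigma,z\rangle+\langle s,G_b-G_a\rangle=\langle G_b,b\rangle-\langle G_a,a\rangle .$$
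Since $\|z\|=R$, the Cauchy–Schwarz inequality completes the proof. □

**Proposition 4.1** Let $n\ge2$ and $\alpha\ge0$.

(a) $\psi_0\le q^2\le3R^2\psi_{\rm FB}$. Consequently, $\Psi_\alpha$ is a merit function and
$$\psi_{\rm FB}+\alpha\psi_0\le\Psi_\alpha\le(1+3\alpha R^2)\psi_{\rm FB}.$$
(b) $\Psi_\alpha$ is continuously differentiable.

(c) For all $(x,y)\ne(0,0)$,
$$\langle\nabla_x\Psi_\alpha,\nabla_y\Psi_\alpha\rangle\ge\frac{2\psi_{\rm FB}^2}{R^2}+4\alpha^2q^3 .$$

**Proof.** (a) For $t>0$, (10) gives
$$x\circ y=\tfrac18(ta+b/t)^2-\tfrac18(ta-b/t)^2 .$$
Both squares lie in $\mathcal K$, and every $k\in\mathcal K$ satisfies $\|k\|\le\sqrt2\,k_1$. By (4),
$$\|(x\circ y)_+\|\le\tfrac{\sqrt2}{8}\|ta+b/t\|^2 .$$
The infimum of the right side over $t$ is $\sqrt2\,q$, so $\psi_0\le q^2$. For the other bound, use $q\le\frac12\|a\|\|b\|$ and $\|b\|\le(1+\sqrt2)R$.

(b) On the open set $U=\{q>0\}$, both $a$ and $b$ are nonzero. So $q$ is $C^1$ on $U$, by (3) and Lemma 2.1(a). As a function of $(a,b)$, it has partial gradients
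$$q_a=\tfrac14\|b\|k,\qquad q_b=\tfrac14\|a\|k,\qquad k=\frac a{\|a\|}+\frac b{\|b\|}. \tag{11}$$
By Lemma 4.1, $\|\nabla_xq\|$ and $\|\nabla_yq\|$ are at most $\|a\|+\|b\|\le5R$ on $U\cap\Omega$. By continuity the same holds on $U$. Since $q$ is continuous and vanishes off $U$, integration along segments shows that it is locally Lipschitz. Hence $q^2$ is differentiable with zero gradient off $U$. Its gradient $2q\nabla q$ on $U$ tends to zero at every boundary point of $U$. Thus $q^2$ is $C^1$.

(c) By continuity, it suffices to work on $\Omega$. Where $q=0$, we have $\nabla\Psi_\alpha=\nabla\psi_{\rm FB}$, and Lemma 4.1 with $G=\frac12\|a\|^2$ gives the claim. Where $q>0$, (11) gives
$$\langle q_a,a\rangle=\langle q_b,b\rangle=q,\qquad \langle q_a,q_b\rangle=q/2,\qquad \langle a,q_b\rangle\ge0 .$$
For $G=\frac12\|a\|^2+\alpha q^2$ we have $G_a=a+2\alpha q\,q_a$ and $G_b=2\alpha q\,q_b$. Hence
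$$\langle G_a,G_b\rangle\ge2\alpha^2q^3,\qquad \langle G_a,a\rangle-\langle G_b,b\rangle=2\psi_{\rm FB},$$
and Lemma 4.1 applies again. □

**Proposition 4.2** Let $\alpha>0$, let $F$ be $C^1$ and monotone, and put $f(\zeta)=\Psi_\alpha(F(\zeta),\zeta)$.

(a) If $\zeta$ does not solve (1), then $-\nabla_x\Psi_\alpha(F(\zeta),\zeta)$ is a descent direction for $f$. In particular, every stationary point of $f$ solves (1), and $\Psi_\alpha$ is admissible.

(b) If $F$ is strongly monotone and $\zeta^*$ solves (1), there is $C>0$ with $\|\zeta-\zeta^*\|^2\le Cf(\zeta)^{1/2}$ for all $\zeta$.

(c) Suppose that $\hat\zeta,F(\hat\zeta)\in\operatorname{int}\mathcal K$ for some $\hat\zeta$. Then $f$ has bounded level sets. Steepest descent with the Armijo rule, from any starting point, generates a bounded sequence whose accumulation points solve (1).

**Proof.** Let $u,v$ be the partial gradients of $\Psi_\alpha$ at $(F(\zeta),\zeta)$. At a nonsolution, monotonicity and Prop. 4.1(c) give
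$$\langle\nabla f(\zeta),u\rangle=\langle\nabla F(\zeta)u,u\rangle+\langle v,u\rangle>0 .$$
This proves (a). The error bound in (b) and the boundedness of level sets in (c) are proved for $\psi_{\rm new}(F(\zeta),\zeta)$, under the same assumptions, in [2, Props. 4.1 and 4.2]. They pass to $f$ because $\Psi_\alpha\ge\psi_{\rm new}$. Finally, every accumulation point of Armijo steepest descent on a $C^1$ function is stationary [1, Prop. 1.2.1]. □

## 5. A sharp lower bound for admissible majorants

Call $(x,y)$ an *opposite pair* if
$$x=\kappa(1,\nu),\qquad y=\kappa'(-1,\nu),\qquad \kappa,\kappa'>0,\quad\|\nu\|=1 .$$
Equivalently, $x$ and $-y$ are nonzero and complementary. At such a pair, $x\circ y=0$ and $z=x-y$. Therefore
$$\psi_0=0,\qquad \psi_{\rm new}=2\|y\|^2,\qquad q^2=\|x\|^2\|y\|^2 . \tag{12}$$
So $q^2$ is much larger than $\psi_0$ at these pairs. We show that every admissible majorant has an excess of this order. Put
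$$\gamma=\frac{(\sqrt2-1)^4}{16}.$$

**Proposition 5.1** Let $n\ge3$, and let $(\bar x,\bar y)$ be an opposite pair.

(a) Let $\omega:\mathbb R_+\to\mathbb R_+$ be nondecreasing. Every admissible $\psi$ with $\psi\ge\omega(\psi_0)$ everywhere satisfies
$$\psi(\bar x,\bar y)\ge\omega\big(\gamma\|\bar x\|^2\|\bar y\|^2\big).$$
(b) The constant is best possible:
$$\inf\{\psi(\bar x,\bar y):\ \psi\text{ is an admissible merit function},\ \psi\ge\psi_0\}=\gamma\|\bar x\|^2\|\bar y\|^2 .$$

**Proof.** Put $\rho=\sqrt2-1$. We shall use the identity
$$(1-r)^2-(1-\sqrt2\,r)^2=\rho^2-(r-\rho)^2 . \tag{13}$$

(a) Write $\bar x=\kappa(1,\nu)$ and $\bar y=\kappa'(-1,\nu)$. Choose a unit vector $\mu\perp\nu$ in $\mathbb R^{n-1}$. In Lemma 2.3, take $A=\kappa I$, $\tau=\kappa\kappa'$ and $w=(1,\mu)/\sqrt2\in\mathcal K$. Then
$$X=\kappa(m+d),\qquad Y=\kappa'(m-d),\qquad m=(0,\nu)+p,\qquad d=e-\|p\|w,$$
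and $X\circ Y=\kappa\kappa'(m^2-d^2)$. For $\|p\|\le\rho$,
$$Y_1/\kappa'\le-1+\rho\big(1+1/\sqrt2\big)=-1+1/\sqrt2<0,$$
so no pair is complementary. For $\|p\|=\rho$, (5) gives
$$\langle m^2,(1,\mu)\rangle\ge(\nu^Tm_2)^2\ge(1-\rho)^2,\qquad \langle d^2,(1,\mu)\rangle=(1-\sqrt2\rho)^2 .$$
By (4) and (13), $\|(X\circ Y)_+\|\ge\kappa\kappa'\rho^2/\sqrt2$. Hence
$$\psi_0(X,Y)\ge\tfrac14(\kappa\kappa')^2\rho^4=\gamma\|\bar x\|^2\|\bar y\|^2$$
on the whole sphere $\|p\|=\rho$. Lemma 2.3 gives (a).

(b) In view of (a), it remains to construct nearly extremal functions. The transformation $\psi\mapsto(\kappa\kappa')^2\psi(x/\kappa,y/\kappa')$ fixes $\psi_0$ and preserves the class of admissible merit functions. So we may assume $\kappa=\kappa'=1$, and the target value is $\rho^4/4$.

Use the coordinates $m=(x+y)/2$ and $d=(x-y)/2$, in which $x\circ y=m^2-d^2$. For $\eta>0$, define
$$V(m,d)=\eta\|m\|+\max_{\substack{0\le r\le1\\ \|\tilde d-d\|\le r\|m\|}}\Big\{\tfrac12\big\|\big((1-r)^2m^2-\tilde d^{\,2}\big)_+\big\|^2+\eta\|\tilde d\|^2\Big\},$$
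$$Q=q^2+\eta\psi_{\rm FB}=\eta\Psi_{1/\eta},\qquad \psi=\min\{V,Q\}.$$
Writing $\tilde d=d+r\|m\|\xi$ with $\|\xi\|\le1$ shows that $V$ is continuous. Taking $r=0$ gives $V\ge\psi_0+\eta(\|m\|+\|d\|^2)$. Together with Prop. 4.1(a), this shows that $\psi$ is a merit function with $\psi\ge\psi_0$. If $m=0$, then $a=-b$, $q=0$ and $\psi_{\rm FB}=\|d\|^2$. Therefore
$$V=Q\quad\text{whenever } m=0. \tag{14}$$

We show that $\psi$ is admissible. Let $F\in\mathcal F$, and let $\zeta$ be a local minimizer of $\psi(F(\cdot),\cdot)$. If $Q\le V$ at $(F(\zeta),\zeta)$, then $\zeta$ is also a local minimizer of $Q(F(\cdot),\cdot)$. It then solves (1) by Prop. 4.2(a).

Suppose instead that $V<Q$ there. By (14), $m\ne0$. The mapping $(F+I)/2$ is a homeomorphism of $\mathbb R^n$, so $m$ parametrizes the graph of $F$. On this graph,
$$\|\Delta m\|^2-\|\Delta d\|^2=\langle\Delta F,\Delta\zeta\rangle\ge0 .$$
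For $0<\varepsilon<1$, let $(m',d')$ be the point of the graph with $m'=(1-\varepsilon)m$. Then $\|d'-d\|\le\varepsilon\|m\|$. If $(r',\tilde d)$ is feasible in the maximum defining $V(m',d')$, put $r=\varepsilon+r'(1-\varepsilon)$. We have
$$(1-r)m=(1-r')m',\qquad \|\tilde d-d\|\le r\|m\|.$$
So $(r,\tilde d)$ is feasible in the maximum defining $V(m,d)$, with the same value. It follows that
$$V(m',d')\le V(m,d)-\eta\varepsilon\|m\| .$$
For small $\varepsilon$, this contradicts local minimality. Thus $\psi$ is admissible.

Finally, at $(\bar x,\bar y)$ we have $m=(0,\nu)$, $m^2=e$ and $d=e$. Let $(r,\tilde d)$ be feasible, and let $\delta_1,\delta_2$ be the spectral values of $e-\tilde d$. Then $\delta_1^2+\delta_2^2\le2r^2$. The spectral values of $(1-r)^2e-\tilde d^{\,2}$ are
$$(1-r)^2-(1-\delta_i)^2,\qquad i=1,2 .$$
Such a value is positive only if $\delta_i>r$, which holds for at most one index. If $r\le1/\sqrt2$, then $\delta_i\le\sqrt2\,r\le1$, and the value is at most $\rho^2$ by (13). If $r>1/\sqrt2$, it is at most $(1-1/\sqrt2)^2<\rho^2$. Since $\|\tilde d\|\le2$, we obtain
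$$\psi(\bar x,\bar y)\le V(m,d)\le\tfrac14\rho^4+5\eta .$$
Letting $\eta\to0$ proves (b). □

For a function $\psi\ge\psi_{\rm new}$ and $T>0$, let $D_T(\psi)$ be the supremum of $\psi/\psi_{\rm new}$ over the noncomplementary pairs with $\|x\|^2+\|y\|^2\le T^2$.

**Proposition 5.2** Let $n\ge3$ and $\alpha,T>0$. Every admissible $\psi\ge\psi_{\rm new}$ satisfies
$$D_T(\psi)\ge\max\{1,\ \gamma\alpha T^2/2\},$$
while $D_T(\Psi_\alpha)\le1+3\alpha T^2$. In particular, no admissible function lies everywhere between two positive multiples of $\psi_{\rm new}$.

**Proof.** Apply Prop. 5.1(a) with $\omega(t)=\alpha t$. By (12), $\psi/\psi_{\rm new}\ge\gamma\alpha\|x\|^2/2$ at every opposite pair. Let $\|y\|\to0$ and $\|x\|\to T$ within the ball to get the lower bound. The upper bound follows from Prop. 4.1(a). For the last assertion, rescale the function so that it majorizes $\psi_{\rm new}$ and let $T\to\infty$. □

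## 6. Concluding Remarks

For $n\ge3$, the descent theory proposed in [2] cannot cover all strongly monotone problems with $\psi_{\rm new}$, or with any other continuous penalty $\Theta(x\circ y)$ of the kind in Prop. 3.1 that uses more than $\langle x,y\rangle$. The majorant $\Psi_\alpha$ does support such a theory, and it needs only one Jordan square root per evaluation. The restriction $n\ge3$ is necessary. For $n=2$ the cone is a rotated quadrant, and $\psi_{\rm new}$ reduces to the function of [11].

Our negative results use nonlinear mappings, with no common bound on the ratio of the Lipschitz constant to the modulus of strong monotonicity. They do not classify the penalties that work for affine mappings alone. Also, the nearly extremal functions in Prop. 5.1(b) are only shown to be continuous, and $q^2$ has the optimal order at opposite pairs but not the constant $\gamma$. We do not know whether $\gamma$ can be approached by $C^1$ merit functions whose stationary points solve all monotone problems.
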